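\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Finite Free Multiplicative Convolution: Genus Expansion for Test Functions, Sharp Regularity and Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p,q$ be monic polynomials of degree $d$ with roots in $[-1,1]$ and $[0,1]$ respectively. The genus expansion of Arizmendi, Garza-Vargas and Perales writes each fixed moment of $p\boxtimes_d q$ as a series in $1/d$. We prove that the root distribution itself has such an expansion, whose coefficients are compactly supported distributions.

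For a test function $f$, the error after $m$ terms is $O(d^{-m}\|f\|_{C^\alpha})$, uniformly in $p$ and $q$, whenever $\alpha>2m-1$. This fails for every $\alpha<2m-1$. The expansion follows from a local law to all orders, with factorial remainder bounds, which reaches the scale $\log d/d$ near non-zero points where the free convolution has density bounded below.

Finally, for complex roots in the unit disc we bound the remainder for all moments at once, and in the real setting above we show that $\boxtimes_d$ preserves the existence of infinitesimal distributions of all orders.
\end{abstract}

\section{Introduction}

Since the work of Voiculescu \cite{Voi}, free probability has been used to describe the spectra of large random matrices. In many models the free limit is the first term of a series in the inverse dimension. Such series are first found for moments, by counting maps on surfaces. It is much harder to show that they remain valid for smooth test functions, and doing so has strong consequences for the spectrum \cite{Par,CGTV}.

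This paper studies the same question for polynomials. If $p$ and $q$ are monic of degree $d$, with roots $a=(a_1,\dots,a_d)$ and $b=(b_1,\dots,b_d)$, their \emph{finite free multiplicative convolution} is
\begin{equation}\label{eq:def}
[p\boxtimes_d q](z):=\sum_{k=0}^d(-1)^k\frac{e_k(a)e_k(b)}{\binom dk}z^{d-k}=\frac1{d!}\sum_{\pi\in S_d}\prod_{i=1}^d\big(z-a_ib_{\pi(i)}\big),
\end{equation}
where $e_k$ is the $k$-th elementary symmetric polynomial. This operation goes back to Szeg\H{o} \cite{Sze}. It was linked to random matrices and free probability by Marcus, Spielman and Srivastava \cite{MSS} and by Marcus \cite{Mar}.

Our starting point is the work of Arizmendi, Garza-Vargas and Perales \cite{AGP}. Using the finite free cumulants of \cite{AP}, they obtained a genus expansion for the moments $m_n$ of the root distribution $\mu_{p\boxtimes_dq}$. Once cumulants are rewritten in terms of moments (see Section \ref{sec:ffp}), it reads
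\begin{equation}\label{eq:genus}
m_n(p\boxtimes_d q)=\sum_{k\ge0}\frac{M_{n,k}(\mu_p,\mu_q)}{d^k},\qquad n\le d,
\end{equation}
where $M_{n,0}(\mu,\nu)=m_n(\mu\boxtimes\nu)$. They deduced that $\boxtimes_d$ converges weakly to $\boxtimes$.

The support assumptions in that limit theorem were later relaxed in \cite{AFPU,JKM} and removed by Fujie \cite{Fuj}. The term of order $1/d$ was described in \cite{APV,ALS}, through moments and formal power series. In the additive setting, Arizmendi and Fujie \cite{AF} proved an $O(1/d)$ estimate for the finite $R$-transform on a real interval. As far as we know, the higher terms of \eqref{eq:genus} have been available only one moment at a time. We now describe our results.
\bigskip

\noindent\textbf{Uniform expansions.} Our main theorem turns \eqref{eq:genus} into an expansion of the root distribution, to all orders. The constants do not depend on the polynomials, and nothing is assumed about the atoms, edges or density of $\mu_p\boxtimes\mu_q$.

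\begin{theorem}[Expansion for test functions]\label{thm:main}
Let $p,q$ be monic of degree $d$, with roots in $[-1,1]$ and $[0,1]$ respectively. For every $k\ge0$ there is a unique distribution $\rho_k$, supported in $[-1,1]$, with moments $M_{n,k}(\mu_p,\mu_q)$. In particular $\rho_0=\mu_p\boxtimes\mu_q$. For all $m\ge1$, $\alpha>2m-1$ and $f\in C_c^\infty(\R)$,
\begin{equation}\label{eq:main}
\left|\int f\,d\mu_{p\boxtimes_dq}-\sum_{k=0}^{m-1}\frac{\rho_k(f)}{d^k}\right|\le C_{m,\alpha}\frac{\|f\|_{C^\alpha}}{d^m},
\end{equation}
and $|\rho_m(f)|\le C_{m,\alpha}\|f\|_{C^\alpha}$. The constant depends only on $m$ and $\alpha$.
\end{theorem}

By mollification, the theorem extends to all $f$ in the H\"older space $C^\alpha(\R)$. The threshold $2m-1$ is the correct one at every order. We do not treat the endpoint $\alpha=2m-1$.

\begin{theorem}[Sharp regularity]\label{thm:sharp}
Let $m\ge1$ and $0\le\alpha<2m-1$. There is no constant $C_{m,\alpha}$ for which \eqref{eq:main} holds for all $d,p,q,f$ as above. This remains so if the $\rho_k$ are replaced by any other functionals depending only on $(\mu_p,\mu_q)$.
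\end{theorem}

The formulas of \cite{AGP} also hold for complex roots. In that setting we control the remainder for every $n$, including $n>d$.

\begin{theorem}[Moments of all orders]\label{thm:moments}
Let $p,q$ be monic of degree $d$ with roots in the closed unit disc. For all $n,m\ge1$ and $\alpha>2m-1$,
$$\left|m_n(p\boxtimes_dq)-\sum_{k=0}^{m-1}\frac{M_{n,k}(\mu_p,\mu_q)}{d^k}\right|\le C_{m,\alpha}\frac{n^\alpha}{d^m}.$$
\end{theorem}
\medskip

\noindent\textbf{Local and infinitesimal behavior.} Theorem \ref{thm:main} rests on an estimate for the Cauchy transform $G_\rho(z):=\rho\big((z-\cdot)^{-1}\big)$ close to the real line. For $z=x+i\eta$ with $\eta>0$, put
$$N(z):=d\eta^2\left(1+\int\frac{|t|\,d\rho_0(t)}{|z-t|^2}\right).$$

\begin{theorem}[Local law to all orders]\label{thm:local}
There is an absolute constant $C$ with the following property. Let $p,q$ be as in Theorem \ref{thm:main}, and let $|z|\le2$, $\eta>0$ and $N(z)\ge C\log(2d)$. Then for every $m\ge1$,
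$$\left|G_{\mu_{p\boxtimes_dq}}(z)-\sum_{k=0}^{m-1}\frac{G_{\rho_k}(z)}{d^k}\right|\le\frac{(Cm)^m}{d\eta\,N(z)^{m-1}}.$$
\end{theorem}

The condition on $N(z)$ always holds for $\eta\ge(C\log(2d)/d)^{1/2}$. If $\rho_0$ has density bounded below near $x\ne0$, then $N(z)$ is at least of order $d\eta$, so the theorem applies down to $\eta$ of order $\log d/d$. Taking $m$ to be a small multiple of $N(z)$ makes the error at most $e^{-cN(z)}/(d\eta)$.

Next, let $(p_d)$ be a sequence of monic polynomials with roots in a compact interval $I$, indexed by an infinite set of degrees. We say that it has a \emph{complete expansion on $I$} if there are distributions $\mu_0,\mu_1,\dots$ supported in $I$ such that, for every $m\ge1$ and some $\alpha$ and $L$ depending on $m$ and on the sequence,
$$\Big|\mu_{p_d}(f)-\sum_{k<m}d^{-k}\mu_k(f)\Big|\le Ld^{-m}\|f\|_{C^\alpha}\qquad\text{for all }d\text{ and }f\in C_c^\infty(\R).$$
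Here $\mu_1$ is the infinitesimal distribution studied in \cite{AGP,APV}.

\begin{corollary}[Infinitesimal distributions of all orders]\label{cor:inf}
If $(p_d)$ and $(q_d)$, indexed by the same degrees, have complete expansions on $[-1,1]$ and $[0,1]$ respectively, then $(p_d\boxtimes_dq_d)$ has a complete expansion on $[-1,1]$.
\end{corollary}

\begin{remark}[Method and related ideas]
We write \eqref{eq:def} as an integral with a saddle point at the subordination functions, which we construct as a fixed point in the manner of Belinschi and Bercovici \cite{BB}. The global bound on the integrand is of the kind used for symmetric polynomials of centered vectors by Roos \cite{Roos} and by Han and Niles-Weed \cite{HN}. The Gaussian factor is a complex analog of McCullagh's determinant for permanents \cite{McC}, and producing higher terms by integration by parts is classical.

The difficulty is that the saddle may degenerate as $z$ approaches the real line. The key point is Lemma \ref{lem:schwarz}. By the Schwarz lemma, the gradient along the degenerate direction is comparable to its linear part on a whole disc. This is what yields the sharp exponent.
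\end{remark}

Section \ref{sec:prelim} collects the background we need. Section \ref{sec:saddle} proves a saddle point expansion with absolute constants, and Section \ref{sec:genus} derives Theorems \ref{thm:moments}, \ref{thm:local} and \ref{thm:main} from it. Section \ref{sec:inf} contains the proof of Corollary \ref{cor:inf} and the example behind Theorem \ref{thm:sharp}.

\section{Preliminaries}\label{sec:prelim}

We first fix notation and then recall the known facts that enter the proofs.
\bigskip

\noindent\textbf{Constants and functions.} The letters $C,c$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters. We write $\C^\pm$ for the open half-planes and $dA$ for area measure. The norm $\|f\|_{C^\alpha}$ is the sum of the supremum norms on $\R$ of $f,\dots,f^{(\lfloor\alpha\rfloor)}$ and the $(\alpha-\lfloor\alpha\rfloor)$-H\"older seminorm of the last of these.
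\bigskip

\noindent\textbf{Polynomials.} For a $d$-tuple $a$ we write $\av{h(a)}:=\frac1d\sum_ih(a_i)$. If $p$ has roots $a$, then $\mu_p:=\frac1d\sum_i\delta_{a_i}$ and $m_n(p):=\av{a^n}$.

\subsection{Finite free probability}\label{sec:ffp}

If $p$ and $q$ have their roots in the closed unit disc, so does $p\boxtimes_dq$. If $p$ is real-rooted and $q$ has non-negative roots, then $p\boxtimes_dq$ is real-rooted. See \cite[Section 16]{Marden} for both facts.

For a sequence $u$ and $\pi\in S_n$, let $\#\pi$ be the number of cycles of $\pi$, and let $u_\pi$ be the product of $u_{|V|}$ over the cycles $V$. Define
$$\mathcal S_n(\hbar;u,v):=\frac1{(n-1)!}\sum_{(\pi,\tau)}(-\hbar)^{n+1-\#\pi-\#\tau}u_\pi v_\tau,$$
where $(\pi,\tau)$ runs over the pairs generating a transitive subgroup of $S_n$. The exponent equals $2g+\#(\pi\tau)-1\ge0$, where $g$ is the genus of the pair. By \cite[Theorem 1.1 and Section 4]{AGP}, for $n\le d$ the finite free cumulants $\kappa^d(p)$ satisfy
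$$m_n(p\boxtimes_dq)=\mathcal S_n\big(1/d;\kappa^d(p),m(q)\big),\qquad m_n(p)=\mathcal S_n\big(1/d;\kappa^d(p),\mathbf 1\big).$$

The coefficient of $u_n$ in $\mathcal S_n(\hbar;u,\mathbf1)$ is $\prod_{i<n}(1-i\hbar)$. Hence the triangular system $m_n(\mu)=\mathcal S_n(\hbar;u,\mathbf1)$ has a unique solution $u(\hbar)$, whose first $n$ entries are holomorphic for $(n-1)|\hbar|<1$. We define the coefficients in \eqref{eq:genus} by
$$\mathcal S_n\big(\hbar;u(\hbar),m(\nu)\big)=\sum_{k\ge0}M_{n,k}(\mu,\nu)\hbar^k,\qquad M_{0,k}:=\delta_{0,k}.$$
Each $M_{n,k}$ is a polynomial of degree at most $2n$ in the first $n$ moments of $\mu$ and $\nu$. By \cite[Theorem 1.2]{AGP}, $M_{n,0}(\mu,\nu)=m_n(\mu\boxtimes\nu)$.

\subsection{Centers of mass}\label{sec:center}

Laguerre's \emph{center of mass} $K(w)$ of a tuple $a$, with respect to a point $w$ outside the tuple, is defined by
$$\frac1{w-K(w)}=\av{\frac1{w-a}}.$$
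Equivalently, one sends $w$ to $\infty$ by a M\"obius map, averages the images of the $a_i$, and maps back. So $K$ makes sense on the Riemann sphere and commutes with M\"obius maps. Convexity gives \emph{Laguerre's principle}: a closed disc of the sphere that contains all the $a_i$, but not $w$, contains $K(w)$.

Let $a^-\in(\C^-)^d$ and $a^+\in(\C^+)^d$ have centers of mass $K_-$ and $K_+$. By Laguerre's principle, $K_+\circ K_-$ maps $\C^+$ holomorphically into a compact subset of $\C^+$, so it has exactly one fixed point. Thus there is a unique pair
\begin{equation}\label{eq:fixed}
w_\pm\in\C^\pm\qquad\text{with}\qquad w_-=K_-(w_+),\quad w_+=K_+(w_-).
\end{equation}

\subsection{Distributions and Cauchy transforms}\label{sec:cauchy}

Suppose that $G$ is holomorphic off $[-1,1]$, vanishes at $\infty$, and is bounded near $[-1,1]$ by a multiple of a power of $1/|\im z|$. Then $G=G_\rho$ for a distribution $\rho$ supported in $[-1,1]$ \cite[Section 3.1]{Hor}.

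We recover $\rho$ through the usual almost analytic extension. Let $\theta\in C_c^\infty(\R)$ equal $1$ near $0$. Let $\chi$ be smooth, supported in $|z|\le2$, and equal to $1$ on $|z|\le3/2$. For $f\in C_c^\infty(\R)$ and $z=x+i\eta$, set
$$\tilde f(z):=\frac{\chi(z)}{2\pi}\int e^{i\xi z}\theta(\eta\xi)\hat f(\xi)\,d\xi.$$
Where $\chi=1$ we have $\bar\partial\tilde f=\frac i{2\eta}\int f(x-\eta y)k(y)\,dy$, with $\hat k(\xi)=\xi e^{-\xi}\theta'(\xi)$. All moments of $k$ vanish, so for $\alpha\ge1$ Taylor's formula gives
\begin{equation}\label{eq:dbar}
|\bar\partial\tilde f(z)|\le C_\alpha\|f\|_{C^\alpha}\left(|\eta|^{\alpha-1}\mathbf 1_{|z|\le3/2}+\mathbf 1_{3/2\le|z|\le2}\right).
\end{equation}
The Helffer--Sj\"ostrand formula states that
\begin{equation}\label{eq:HS}
\rho(f)=-\frac1\pi\int_\C\bar\partial\tilde f\;G_\rho\,dA .
\end{equation}

Finally, a non-negative harmonic function on $\C^+$ has a unique Herglotz representation $\Psi(z)=\beta_\infty\eta+\int\eta|z-t|^{-2}d\beta(t)$, with $\beta_\infty\ge0$ and $\beta\ge0$. It implies
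\begin{equation}\label{eq:herglotz}
|\nabla\Psi|\le\Psi/\eta,\qquad\int_{-2}^2\Psi(x+i\eta)\,dx\le C\Psi(2i)\quad\text{for }0<\eta\le1.
\end{equation}

\section{A uniform saddle point expansion}\label{sec:saddle}

In this section we fix tuples $a^\pm\in(\C^\pm)^d$ and estimate
$$Z:=\frac1{d!}\sum_{\pi\in S_d}\prod_{i=1}^d\big(a^+_{\pi(i)}-a^-_i\big).$$
With $w_\pm$ as in \eqref{eq:fixed}, let $y_\pm:=|\im w_\pm|$ and $F:=w_+-w_-$. Define
\begin{equation}\label{eq:params}
\Theta:=\av{\frac{y_+|\im a^-|}{|w_+-a^-|^2}}\in(0,\tfrac14],\qquad
\lambda:=\av{\Big(\frac{a^--w_-}{a^--w_+}\Big)^2}\av{\Big(\frac{a^+-w_+}{a^+-w_-}\Big)^2},
\end{equation}
$$\ell_0:=\av{\log|w_+-a^-|}+\av{\log|a^+-w_-|}-\log|F|,\qquad\ell_1:=-\tfrac12\log|1-\lambda|.$$

\begin{proposition}\label{prop:core}
We have $|\lambda|\le1-\Theta$ and $|Z|\le(d+1)e^{d\ell_0}$. Moreover, there are real numbers $\ell_k$, $k\ge2$, that depend only on the empirical measures of $a^\pm$ and satisfy $|\ell_k|\le(Ck)^k\Theta^{1-k}$, with the following property. If $d\Theta\ge C\log(2d)$, then for all $m\ge2$,
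$$\Big|\frac1d\log|Z|-\sum_{k<m}d^{-k}\ell_k\Big|\le(Cm)^md^{-m}\Theta^{1-m}.$$
\end{proposition}

\subsection{An integral formula}

We first move the saddle point to the origin. Put
$$\sigma:=\frac{\sqrt{y_+y_-}}{|F|}\le\frac12,\qquad\delta:=\frac\Theta{\sigma^2},\qquad S(w):=\sqrt{\frac{y_-}{y_+}}\,\frac{w-w_+}{w-w_-}.$$
Let $u_i:=1/S(a_i^-)$ and $v_j:=S(a_j^+)$, so that $\lambda=\av{u^2}\av{v^2}$.

\begin{lemma}[Centering]\label{lem:center}
We have $\av u=\av v=0$, $\av{|u|^2}=1-\delta$ and $\av{|v|^2}\le1$. The region $S(\C^+)$ contains the disc $|s|<\sigma/2$, and $|u_i|,|v_j|\le2/\sigma$.
\end{lemma}

\begin{proof}
Since $u=\sqrt{y_+/y_-}\,\big(1-F/(w_+-a^-)\big)$ and $\av{(w_+-a^-)^{-1}}=1/F$, we get $\av u=0$ and
$$\av{|u|^2}=\frac{y_+}{y_-}\Big(|F|^2\av{|w_+-a^-|^{-2}}-1\Big).$$
Taking imaginary parts in $\av{(w_+-a^-)^{-1}}=1/F$ gives
$$y_+\av{|w_+-a^-|^{-2}}+\frac{\Theta}{y_+}=\frac{y_++y_-}{|F|^2}.$$
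Hence $\av{|u|^2}=1-\delta$. If $\im w\le0$, then $|w-w_-|\le|w-w_+|+|F|\le2|F||w-w_+|/y_+$, so $|S(w)|\ge\sigma/2$. This gives the claims about $S(\C^+)$ and $|u_i|$. The claims about $v$ follow by exchanging the two half-planes.
\end{proof}

In particular $|\lambda|\le1-\delta\le1-\Theta$. The identity
$$a_j^+-a_i^-=F^{-1}(w_+-a_i^-)(a_j^+-w_-)(1-u_iv_j)$$
shows that $|Z|=e^{d\ell_0}|E|$, where
\begin{equation}\label{eq:E}
E:=\sum_{k=0}^d(-1)^k\frac{e_k(u)e_k(v)}{\binom dk}=\frac{d+1}\pi\int_\C\frac{\prod_i(1-u_is)(1+v_i\bar s)}{(1+|s|^2)^d}\,\frac{dA(s)}{(1+|s|^2)^2}.
\end{equation}
The second equality follows from rotation invariance and the beta integral. By the arithmetic--geometric mean inequality and Lemma \ref{lem:center},
$$\prod_i|1-u_is|^2\le(1+(1-\delta)|s|^2)^d,\qquad\prod_i|1+v_i\bar s|^2\le(1+|s|^2)^d.$$
Therefore
\begin{equation}\label{eq:global}
\frac{\prod_i|1-u_is||1+v_i\bar s|}{(1+|s|^2)^d}\le\exp\left(-\frac{d\delta|s|^2}{2(1+|s|^2)}\right),\qquad s\in\C.
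\end{equation}
So $|E|\le d+1$, which proves the first sentence of Proposition \ref{prop:core}.

\subsection{Division by the gradient}

For $|s|,|t|\le\sigma/8$ define
$$\Phi(s,t):=\av{\log(1-us)}+\av{\log(1-vt)}-\log(1-st),$$
$$A(s):=\frac{\av{u/(1-us)}}{\av{1/(1-us)}},\qquad B(t):=\frac{\av{v/(1-vt)}}{\av{1/(1-vt)}}.$$
The numerator of $A$ equals $s\av{u^2/(1-us)}$, so its modulus is at most $\frac43|s|$. The denominator is $1$ plus $s$ times the numerator. Hence $|A(s)|\le\frac32|s|$ and $A'(0)=\av{u^2}$. Likewise $|B(t)|\le\frac32|t|$ and $B'(0)=\av{v^2}$. Differentiating $\Phi$ gives
\begin{equation}\label{eq:grad}
\partial_s\Phi=\frac{t-A(s)}{(1-sA(s))(1-st)},\qquad\partial_t\Phi=\frac{s-B(t)}{(1-tB(t))(1-st)}.
\end{equation}

\begin{lemma}[The degenerate direction]\label{lem:schwarz}
For $|s|\le\sigma/16$,
$$\tfrac16|1-\lambda||s|\le|s-B(A(s))|\le\tfrac92|1-\lambda||s|.$$
\end{lemma}

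\begin{proof}
The number $t=A(s)$ solves $\av{(u-t)/(1-us)}=0$. So $1/A(s)$ is the center of mass of the points $1/u_i=S(a_i^-)$ with respect to $s$. Likewise $B(t)$ is the center of mass of the points $v_j$ with respect to $1/t$. Thus $\varphi:=B\circ A$ equals $S\circ K_+\circ K_-\circ S^{-1}$. It is a self-map of $S(\C^+)$ with $\varphi(0)=0$ and $\varphi'(0)=\lambda$.

Let $\beta$ be a M\"obius map from $S(\C^+)$ onto the unit disc with $\beta(0)=0$. It is a multiple of $s/(1-\epsilon s)$, and $|\epsilon|\le2/\sigma$ because its pole lies outside $S(\C^+)$. By the Schwarz lemma,
$$h(s):=1-\frac{\beta(\varphi(s))}{\beta(s)}=\frac{s-\varphi(s)}{s(1-\epsilon\varphi(s))}$$
has positive real part for $|s|<\sigma/2$, and $h(0)=1-\lambda$.

A holomorphic function $g$ with positive real part on the unit disc satisfies $|g'(\zeta)/g(\zeta)|\le2/(1-|\zeta|^2)$. Integrating along a radius gives $\frac13\le|h(s)/h(0)|\le3$ for $|s|\le\sigma/4$. Finally, $|\epsilon\varphi(s)|\le\frac2\sigma\cdot\frac94|s|\le\frac12$ for $|s|\le\sigma/16$.
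\end{proof}

Let $P_\tau:=\{|s|\le\tau\sigma,\ |t|\le2\tau\sigma\}$, and let $\|\cdot\|_\tau$ be the supremum norm on $P_\tau$. For $h$ holomorphic in the interior of $P_{1/16}$, set
$$X(s):=\frac{h(s,A(s))-h(0,0)}{s-B(A(s))},\qquad Y(s,t):=\frac{h(s,t)-h(0,0)-X(s)(s-B(t))}{t-A(s)}.$$
The function $X$ is holomorphic by Lemma \ref{lem:schwarz}. So is $Y$, since its numerator vanishes at $t=A(s)$. Put $\xi_h:=(1-sA(s))(1-st)Y$ and $\zeta_h:=(1-tB(t))(1-st)X$. Then \eqref{eq:grad} gives
\begin{equation}\label{eq:division}
h=h(0,0)+\xi_h\,\partial_s\Phi+\zeta_h\,\partial_t\Phi.
\end{equation}
With $W:=(1-st)^{-2}$, define
$$Th:=-W^{-1}\big(\partial_s(W\xi_h)+\partial_t(W\zeta_h)\big).$$

\begin{lemma}[Factorial bounds]\label{lem:T}
There is an absolute constant $C_0\ge1$ such that the functions $h_k:=T^k\Phi$ satisfy
$$\|h_k\|_{1/64}\le\Theta\Big(\frac{C_0k}\Theta\Big)^k\quad(k\ge1),\qquad\|\xi_{h_k}\|_{1/64}+\|\zeta_{h_k}\|_{1/64}\le C\sigma\Big(\frac{C_0k}\Theta\Big)^k\quad(k\ge0),$$
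where $0^0=1$.
\end{lemma}

\begin{proof}
Let $\frac1{64}\le\tau'<\tau\le\frac1{32}$; the first three estimates below also hold for $\tau=\frac1{64}$. Lemma \ref{lem:schwarz} and the maximum principle give $\|X\|_\tau\le C\|h\|_\tau/(\sigma|1-\lambda|)$. On $|t|=2\tau\sigma$ we have $|t-A(s)|\ge\tau\sigma/2$, so $\|Y\|_\tau\le C(\|h\|_\tau/\sigma+\|X\|_\tau)$. Since $\Theta/\sigma^2\le|1-\lambda|\le2$, these bounds and Cauchy's estimate yield
\begin{equation}\label{eq:step}
\|\xi_h\|_\tau+\|\zeta_h\|_\tau\le\frac{C\sigma}\Theta\|h\|_\tau,\qquad\|Th\|_{\tau'}\le\frac{C\|h\|_\tau}{(\tau-\tau')\Theta}.
\end{equation}

For $h=\Phi$ there is no loss of $1/\Theta$. Indeed, $\|\Phi\|_\tau\le C\sigma^2$ by \eqref{eq:grad}, and $|A'|\le C$ on $|s|\le\sigma/16$ by Cauchy's estimate. Moreover,
$$\frac d{ds}\Phi(s,A(s))=A'(s)\,\partial_t\Phi(s,A(s)).$$
The upper bound of Lemma \ref{lem:schwarz} therefore gives $|\Phi(s,A(s))|\le C|1-\lambda||s|^2$, and the lower bound then gives $\|X\|_\tau\le C\sigma$. Hence $\|\xi_\Phi\|_\tau+\|\zeta_\Phi\|_\tau\le C\sigma$ and $\|T\Phi\|_{\tau'}\le C/(\tau-\tau')$.

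Now pass from $\tau=\frac1{32}$ to $\frac1{64}$ in $k$ equal steps. Use the last bound for the first step and \eqref{eq:step} for the others. This bounds $h_k$, and \eqref{eq:step} then bounds $\xi_{h_k}$ and $\zeta_{h_k}$.
\end{proof}

\subsection{Integration in the degree}

We now treat the degree as a real parameter $x$ and derive a differential equation in $x$.

\begin{proof}[Proof of Proposition \ref{prop:core}]
Set $t_k:=h_k(0,0)$ and
\begin{equation}\label{eq:ell}
\ell_k:=\re\frac{(-1)^k-t_k}{k-1},\qquad k\ge2.
\end{equation}
These numbers depend only on the empirical measures, and $|\ell_k|\le2(C_0k)^k\Theta^{1-k}$. Assume from now on that $N:=d\Theta\ge C\log(2d)$, with $C$ large.

Let $\Gamma:=\{(s,-\bar s):|s|\le\sigma/64\}$. For real $x\ge d$ put
$$J_x(h):=\frac1\pi\int_\Gamma he^{x\Phi}W\,dA(s)=\frac1{2\pi i}\int_\Gamma he^{x\Phi}W\,ds\wedge dt,\qquad J(x):=J_x(1).$$
By \eqref{eq:global}, $\re\Phi\le-\delta|s|^2/4$ on $\Gamma$. Together with \eqref{eq:E} and \eqref{eq:global} this gives
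\begin{equation}\label{eq:J}
|J_x(h)|\le\frac{C\|h\|_{1/64}}{x\delta},\qquad E=(d+1)\big(J(d)+O(e^{-cN})\big).
\end{equation}
By \eqref{eq:division}, the exterior derivative of the form $e^{x\Phi}W(\xi_h\,dt-\zeta_h\,ds)$ is
$$\big(x(h-h(0,0))-Th\big)e^{x\Phi}W\,ds\wedge dt.$$
The boundary of $\Gamma$ has length $O(\sigma)$, and $\re\Phi\le-c\Theta$ on it. Stokes' theorem and Lemma \ref{lem:T} give
\begin{equation}\label{eq:stokes}
J_x(h_k)=t_kJ(x)+\frac1xJ_x(h_{k+1})+O\left(\frac1x\Big(\frac{C_0k}\Theta\Big)^ke^{-cx\Theta}\right).
\end{equation}
\medskip

\emph{Step 1: The limit $x\to\infty$.} The quadratic part of $\Phi$ on $\Gamma$ is
$$Q(s)=-|s|^2-\tfrac12\av{u^2}s^2-\tfrac12\av{v^2}\bar s^2.$$
Rescale $s$ by $x^{-1/2}$. Dominated convergence gives
$$\lim_{x\to\infty}xJ(x)=\frac1\pi\int_\C e^Q\,dA=\sum_{k\ge0}\binom{2k}k\Big(\frac\lambda4\Big)^k=(1-\lambda)^{-1/2}.$$
Termwise integration is allowed because $|\av{u^2}|+|\av{v^2}|<2$. In the same way, $xJ_x(h_1)\to t_1(1-\lambda)^{-1/2}$ and $x^2J_x(\Phi)\to\frac1\pi\int Qe^Q\,dA$. By homogeneity of $Q$, the last limit equals $-(1-\lambda)^{-1/2}$. Since $t_0=0$, the case $k=0$ of \eqref{eq:stokes} shows that $t_1=-1$.
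\medskip

\emph{Step 2: The differential equation.} Let $K:=\lfloor N/(2eC_0)\rfloor\ge2$. For $k\le K$ and $x\ge d$ we have $(C_0k/(x\Theta))^k\le e^{-k}(d/x)^k$. Start from $J'(x)=J_x(\Phi)$, apply \eqref{eq:stokes} for $k=0,\dots,K-1$, and bound $J_x(h_K)$ by \eqref{eq:J}. Since $\Theta/\delta\le1$, we obtain
$$J'(x)=J(x)\sum_{k=1}^{K-1}\frac{t_k}{x^k}+\mathcal E(x),\qquad x|\mathcal E(x)|\le C\big(e^{-K}(d/x)^2+e^{-cx\Theta}\big).$$

Put $\Lambda(x):=\sum_{k=2}^{K-1}t_kx^{1-k}/(1-k)$. We have $|t_k|x^{1-k}\le C_0ke^{1-k}$, so $|\Lambda|\le C$. As $t_1=-1$, the derivative of $xJe^{-\Lambda}$ is $x\mathcal Ee^{-\Lambda}$. Integrate from $d$ to $\infty$, using Step 1 and $1/\Theta\le d$. This gives
$$d\,J(d)e^{-\Lambda(d)}=(1-\lambda)^{-1/2}+O(de^{-cN}).$$
Since $|1-\lambda|\le2$, it follows from \eqref{eq:J} that
$$E=(1+1/d)\,e^{\Lambda(d)}(1-\lambda)^{-1/2}\big(1+O(de^{-cN})\big).$$
The factor $d$ in the error is absorbed because $N\ge C\log(2d)$. Expanding $\log(1+1/d)$, we arrive at
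\begin{equation}\label{eq:opt}
\log|E|=\sum_{k=1}^{K-1}d^{1-k}\ell_k+O(e^{-cN}).
\end{equation}
\medskip

\emph{Step 3: Truncation at $m$.} For $k\ge2$ we have $d^{1-k}|\ell_k|\le2N(C_0k/N)^k$. Up to $k=K$, each of these bounds is at most half the previous one. So for $m\le K$, the terms with $m\le k<K$ add up to at most $4N(C_0m/N)^m$.

For $m>K$ we have $4eC_0m/N\ge2$, so the terms with $K\le k<m$ add up to at most $2N(4eC_0m/N)^m$. In both cases $e^{-cN}\le(m/(cN))^m$. Thus \eqref{eq:opt} gives
$$\Big|\log|E|-\sum_{k=1}^{m-1}d^{1-k}\ell_k\Big|\le(Cm)^mN^{1-m}.$$
Dividing by $d$ completes the proof.
\end{proof}

\section{Genus expansion}\label{sec:genus}

In this section we apply Proposition \ref{prop:core} to $r:=p\boxtimes_dq$. Write $\mu=\mu_p$, $\nu=\mu_q$ and $U:=\frac1d\log|r|$. In the \emph{complex case} all roots lie in the closed unit disc, and $\Omega:=\{|z|>1\}$. In the \emph{real case} $p$ and $q$ are as in Theorem \ref{thm:main}, and $\Omega:=\C\setminus[-1,1]$. We assume $\nu\ne\delta_0$, since otherwise $r=z^d$ and all the statements are trivial.

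\subsection{Separating circles}

Fix $z$ and put $a_i^-:=a_i$ and $a_j^+:=z/b_j\in\C\cup\{\infty\}$. Consider a function
$$H(w)=H_2|w|^2+2\re(H_1w)+H_0,\qquad H_2>0,\quad\Delta:=|H_1|^2-H_0H_2>0,$$
that is negative at all the $a_i^-$ and positive at all the $a_j^+$. Take a M\"obius map $M$ that sends $\{H<0\}$ onto $\C^-$, with determinant $1$ and denominator $\gamma w+\gamma'$. Then
$$z-ab=(\gamma a+\gamma')(\gamma z+\gamma'b)\big(M(z/b)-M(a)\big),\qquad\im M(w)=\frac{H(w)}{2\sqrt\Delta\,|\gamma w+\gamma'|^2}.$$

Apply Proposition \ref{prop:core} to the tuples $M(a^\pm)$. Put $V_k(z):=\ell_k$ for $k\ge1$, and
$$V_0(z):=\ell_0+\av{\log|\gamma a+\gamma'|}+\av{\log|\gamma z+\gamma'b|}.$$
By \eqref{eq:def} we obtain
\begin{equation}\label{eq:V}
\Psi:=V_0-U+\frac{\log(d+1)}d\ge0,\qquad|V_1|\le\log\frac1\Theta,\qquad|V_k|\le(Ck)^k\Theta^{1-k}\quad(k\ge2),
\end{equation}
and, for $m\ge2$,
\begin{equation}\label{eq:U}
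\Big|U-\sum_{k<m}d^{-k}V_k\Big|\le(Cm)^md^{-m}\Theta^{1-m}\qquad\text{if }d\Theta\ge C\log(2d).
\end{equation}
From now on $w_\pm$ and $K_\pm$ refer to the original coordinate. In it, \eqref{eq:params} becomes
\begin{equation}\label{eq:Theta}
\Theta=\frac1{4\Delta}\av{\frac{H(w_+)\,|H(a)|}{|w_+-a|^2}},
\end{equation}
understood as a limit if $w_+=\infty$. We use two choices of $H$.
\bigskip

\noindent\textbf{Outside the unit disc.} For $|z|>1$ take $H(w)=|w|^2-|z|$, so that $\Delta=|z|$. Laguerre's principle gives $|w_+|\ge|z|$. Since $|H(a)|\ge|z|-1$ and $|w_+-a|\le2|w_+|$,
\begin{equation}\label{eq:outer}
\Theta\ge\tfrac1{16}\big(1-1/|z|\big)^2.
\end{equation}
\medskip

\noindent\textbf{The upper half-plane.} In the real case, for $z=x+i\eta\in\C^+$, take
$$H(w)=2\im w+\frac\eta2(|w|^2-2),\qquad\Delta=1+\frac{\eta^2}2.$$
Then $H\le-\eta/2$ on $[-1,1]$. The finite points $z/b_j$ lie in the half-plane $\im w\ge\eta$, where
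\begin{equation}\label{eq:H}
H(w)\ge\tfrac12\im w+\tfrac\eta2(1+|w|^2).
\end{equation}
The centers of mass are
$$K_-(w)=w-\frac1{G_\mu(w)},\qquad K_+(w)=w+\av{\frac b{z-bw}}^{-1}.$$
The first maps $\C^+$ into $\{\im w\le0\}$. The second maps that set into $\{\im w\ge\eta\}$, and takes finite values there because $\nu\ne\delta_0$. So $\omega(z):=w_+$ is finite and $\im\omega\ge\eta$. From \eqref{eq:Theta}, \eqref{eq:H} and $|\omega-a|^2\le2(1+|\omega|^2)$ we get
\begin{equation}\label{eq:inner}
\Theta\ge\frac{\eta\,\big(\eta+|\im G_\mu(\omega(z))|\big)}{32+16\eta^2}.
\end{equation}

The point $\omega(z)$ is a fixed point of the self-map $K_+\circ K_-$ of $\C^+$, with multiplier $\lambda$. Since $|\lambda|<1$, it is the only one. By the implicit function theorem, $\omega$, $w_-$ and $\lambda$ are holomorphic in $z\in\C^+$. Undoing $M$ gives
\begin{equation}\label{eq:V0}
V_0=\av{\log|\omega-a|}+\av{\log|z-bw_-|}-\log|\omega-w_-|,\qquad V_1=-\tfrac12\log|1-\lambda|.
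\end{equation}
The lower half-plane is handled by conjugation. We can now match the $V_k$ with the genus expansion.

\begin{lemma}[Identification of the coefficients]\label{lem:ident}
In both cases, the $V_k$ do not depend on which of the above choices of $H$ and $M$ is made, and they are harmonic on $\Omega$. The holomorphic functions $G_k:=2\partial_zV_k$ satisfy
$$G_k(z)=\sum_{n\ge0}M_{n,k}(\mu,\nu)z^{-n-1},\qquad|z|>1.$$
Moreover, $\Psi$ has mean $\log(d+1)/d$ on every circle $|z|=R>1$.
\end{lemma}

\begin{proof}
Let $r_j:=p^j\boxtimes_{jd}q^j$, and let $U_j:=\frac1{jd}\log|r_j|$, which is harmonic on $\Omega$. Passing to $p^j,q^j$ changes neither the $V_k$ nor $\Theta$. By \eqref{eq:outer} and \eqref{eq:inner}, $\Theta$ is locally bounded below. So \eqref{eq:V} and \eqref{eq:U} give
$$V_k=\lim_{j\to\infty}(jd)^k\Big(U_j-\sum_{i<k}(jd)^{-i}V_i\Big),$$
locally uniformly. The first assertion follows by induction on $k$.

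We may therefore apply $2\partial_z$ to this limit and compare Laurent coefficients on $|z|=2$. Since $2\partial_zU_j=\sum_{n\ge0}m_n(r_j)z^{-n-1}$, formula \eqref{eq:genus} for $r_j$ gives the expansion of $G_k$. Finally, each $U_j$ has mean $\log R$ on $|z|=R$, and hence so does $V_0$.
\end{proof}

\subsection{Moments and Cauchy transforms}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $V$ be real and harmonic on $|z|>1$, with $2\partial_zV=\sum_{l\ge0}c_lz^{-l-1}$. Fourier inversion bounds $|c_n|$ by $2en$ times the mean of $|V|$ on the circle $|z|=1+1/n$. On this circle $\Theta\ge1/(64n^2)$. Applying this to $V_k$ and to $\Psi\ge0$ gives
\begin{equation}\label{eq:Mnk}
|M_{n,k}|\le C_kn^{2k-1}\log(2n)\quad(k\ge1),\qquad|m_n(r)-M_{n,0}|\le\frac{2en\log(d+1)}d.
\end{equation}

Suppose first that $d\ge Cn^2\log(2d)$. For $m\ge2$, \eqref{eq:U} bounds the error by $C_mn^{2m-1}d^{-m}$. The case $m=1$ follows from $m=2$ and \eqref{eq:Mnk}.

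Otherwise $d\le C_\varepsilon n^{2+\varepsilon}$ for every $\varepsilon>0$. By \eqref{eq:Mnk} the error is at most
$$C_m\log(2n)\sum_{k=1}^mn^{2k-1}d^{-k}\le C_{m,\varepsilon}\log(2n)\,n^{2m-1+m\varepsilon}d^{-m}.$$
It suffices to choose $\varepsilon$ with $2m-1+m\varepsilon<\alpha$.
\end{proof}

For the rest of this section we are in the real case. By Lemma \ref{lem:ident}, $G_0$ is the Cauchy transform of $\rho_0=\mu\boxtimes\nu$.

\begin{lemma}\label{lem:N}
For $0<\eta\le3$ we have $d\Theta\ge cN(z)$.
\end{lemma}

\begin{proof}
The fixed point equations say that the expression for $V_0$ in \eqref{eq:V0} is stationary in $\omega$ and $w_-$. Hence $G_0=\av{(z-bw_-)^{-1}}$. Using those equations again,
$$zG_0(z)=1+\frac{w_-}{\omega-w_-}=\omega\,G_\mu(\omega).$$
This is the usual subordination relation. Take imaginary parts and use $|a_i|\le1$ to get
$$\left|\int\frac{\eta\,t\,d\rho_0(t)}{|z-t|^2}\right|=\left|\av{\frac{a\im\omega}{|\omega-a|^2}}\right|\le-\im G_\mu(\omega(z)),\qquad z\in\C^+.$$
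The right side is a positive harmonic function. Its Herglotz measure $\beta$ therefore satisfies $\beta\pm t\rho_0\ge0$, that is, $\beta\ge|t|\rho_0$. So $|\im G_\mu(\omega)|\ge\eta\int|t||z-t|^{-2}d\rho_0(t)$, and \eqref{eq:inner} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We first construct the $\rho_k$. Let $|z|\le2$ and $\eta>0$. On the disc $|z'-z|\le\eta/2$ we have $N(z')\ge N(z)/9$, so $d\Theta\ge cN(z)\ge cd\eta^2$ there. The gradient estimate for harmonic functions and \eqref{eq:V} give
\begin{equation}\label{eq:Gk}
|G_k(z)|\le(Ck)^k\eta^{1-2k}
\end{equation}
for $k\ge2$. For $k=1$, \eqref{eq:V0} gives
\begin{equation}\label{eq:G1}
G_1=\frac{\lambda'}{2(1-\lambda)}.
\end{equation}
Since $1-\lambda$ has positive real part on $\C^+$, we get $|G_1|\le1/(2\eta)$. So \eqref{eq:Gk} holds for all $k\ge1$. By Section \ref{sec:cauchy} and Lemma \ref{lem:ident}, $G_k=G_{\rho_k}$ for a distribution $\rho_k$ supported in $[-1,1]$ with moments $M_{n,k}$. It is unique because polynomials are dense in $C^\infty(\R)$.

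For $m\ge2$ the theorem follows from \eqref{eq:U} and the gradient estimate on the same disc. The case $m=1$ follows from $m=2$ and the bound on $G_1$.
\end{proof}

\begin{remark}
The coefficients are explicit. The first correction is \eqref{eq:G1}; compare the formal series in \cite{APV,ALS}. For $k\ge2$, the logarithmic potential $V_k$ of $\rho_k$ is given by \eqref{eq:ell}, which requires $k$ applications of the operator $T$.
\end{remark}

\subsection{Smooth test functions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The $\rho_k$ were constructed above. On the annulus $3/2\le|z|\le2$ we have $|G_m|\le C_m$, by \eqref{eq:V}, \eqref{eq:outer} and the gradient estimate. So \eqref{eq:dbar}, \eqref{eq:HS} and \eqref{eq:Gk} give
$$|\rho_m(f)|\le C_{m,\alpha}\|f\|_{C^\alpha}\Big(1+\int_0^2\eta^{\alpha-2m}\,d\eta\Big).$$
The integral is finite because $\alpha>2m-1$. These bounds also imply \eqref{eq:main} when $d$ is below any fixed constant, so assume that $d$ is large.

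Let $R:=G_{\mu_r}-\sum_{k<m}d^{-k}G_k$ and $\eta_0:=(C\log(2d)/d)^{1/2}\le1$, with $C$ as in Theorem \ref{thm:local}. On the annulus, $|R|\le C_md^{-m}$ by \eqref{eq:U}, \eqref{eq:outer} and the bound on $G_1$. By \eqref{eq:dbar}, \eqref{eq:HS} and conjugation symmetry, it remains to prove that
$$\int_{|z|\le3/2,\ \eta>0}\eta^{\alpha-1}|R|\,dA\le C_{m,\alpha}d^{-m}.$$
For $\eta\ge\eta_0$, Theorem \ref{thm:local} gives $|R|\le C_md^{-m}\eta^{1-2m}$. This part of the integral is $O_{m,\alpha}(d^{-m})$, as before.

For $\eta<\eta_0$ we use that $\Psi$ is non-negative and harmonic on $\Omega$. Lemma \ref{lem:ident} and Harnack's inequality on the circle $|z|=2$ give $\Psi(2i)\le C\log d/d$. Since $|G_{\mu_r}-G_0|=|\nabla\Psi|$, \eqref{eq:herglotz} yields
$$\int_{-2}^2|G_{\mu_r}-G_0|(x+i\eta)\,dx\le\frac{C\log d}{d\eta}.$$
We bound the other terms of $R$ by \eqref{eq:Gk}. As $d\eta_0^2\ge1$, the region $\eta<\eta_0$ contributes at most
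$$C_{m,\alpha}\Big(\frac{\log d}d\,\eta_0^{\alpha-1}+\sum_{k=1}^{m-1}d^{-k}\eta_0^{\alpha+1-2k}\Big)\le C_{m,\alpha}\Big(\frac{\log d}d\Big)^{(\alpha+1)/2}.$$
This is $O_{m,\alpha}(d^{-m})$ because $(\alpha+1)/2>m$.
\end{proof}

\section{Infinitesimal distributions and an extremal example}\label{sec:inf}

In this section we use the uniformity of \eqref{eq:main} in two ways. First we let the root distributions vary with $d$. Then we keep them fixed and compare several degrees.

\subsection{Infinitesimal distributions of all orders}

We pass between polynomial and smooth test functions as in \cite{CGTV}. Call a family of linear functionals on polynomials \emph{tame on $I$} if there are $L,l$ such that each member is bounded by $Ln^l\max_I|h|$ at every $h$ of degree at most $n$, for all $n\ge1$.

A family of distributions supported in $I$ that is uniformly bounded in terms of some $C^\alpha$ norm is tame. To see this, multiply $h$ by a cutoff to the $n^{-2}$-neighborhood of $I$ and use the Bernstein and Markov inequalities. Conversely, a tame family extends to such a family of distributions, since the Chebyshev coefficients of $f$ on $I$ are $O(n^{-k}\|f\|_{C^k})$ for every $k$.

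\begin{proof}[Proof of Corollary \ref{cor:inf}]
Let $(\mu_k)$ and $(\nu_k)$ be the coefficients of the two expansions, and fix $m$. Let $h$ have degree at most $n$, with $\max_{[-1,1]}|h|\le1$. Let $\mathcal K\subset\R^{2n}$ be the convex set formed by the first $n$ moments of pairs of probability measures on $[-1,1]$ and $[0,1]$.

The number $\rho_k(h)$ is a polynomial $P_k$ of degree at most $2n$ in these moments. By Theorem \ref{thm:main} and the density of empirical measures, $\sup_{\mathcal K}|P_k|$ grows at most polynomially in $n$.

Apply Markov's inequality on segments in $\mathcal K$. It shows that differentiating a polynomial of degree at most $2n$ along a difference of two points of $\mathcal K$ multiplies its supremum on $\mathcal K$ by at most $16n^2$. By the Hahn--Banach theorem, a real tame functional that kills constants agrees, in degree at most $n$, with a polynomially bounded multiple of a difference of probability measures. Hence the derivatives of $P_k$ of any fixed order, along such tame directions, are polynomially bounded on $\mathcal K$.

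For each $k<m$, apply Taylor's formula of order $m$ to $P_k$ on the segment from $(\mu_0,\nu_0)$ to $(\mu_{p_d},\mu_{q_d})$. Substitute
$$\mu_{p_d}-\mu_0=\sum_{i=1}^{m-1}d^{-i}\mu_i+d^{-m}\mathcal R_d,$$
and the same for $q_d$. The $\mu_i$ and the family $(\mathcal R_d)$ are tame and kill constants. Insert the result in \eqref{eq:main} and collect powers of $1/d$. This writes $\mu_{p_d\boxtimes_dq_d}$ as a polynomial in $1/d$ of degree less than $m$ with tame coefficients, plus $d^{-m}$ times a tame family. The coefficients do not depend on $m$, by uniqueness of asymptotic expansions.
\end{proof}

By iteration, the corollary covers any fixed number of factors with roots in $[0,1]$. It applies in particular to $q_d=z^j(z-1)^{d-j}$ with $j/d$ fixed, for which $p_d\boxtimes_dq_d$ is a multiple of $z^jp_d^{(j)}$.

\subsection{Sharpness of the exponent}

Our example has almost $\sqrt d$ isolated roots. When $p,q$ are replaced by $p^j,q^j$, each of these roots splits, on the scale $d^{-1/2}$, into the zeros of a Hermite polynomial. For large even $d$, let
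$$n:=\Big\lfloor\frac{\sqrt d}{\log^2d}\Big\rfloor,\quad a_l:=\frac12+\frac l{2n},\quad p(z):=z^{d-n}\prod_{l=1}^n(z-a_l),\quad q(z):=z^{d/2}(z-1)^{d/2}.$$
Put $r_j:=p^j\boxtimes_{jd}q^j$. Let $\hat H_j(y):=\E(y-ig/\sqrt j)^j$, where $g$ is a standard Gaussian. This is a rescaled Hermite polynomial, and it has $j$ simple real zeros.

\begin{lemma}[Splitting of isolated roots]\label{lem:split}
Fix $j$. As $d\to\infty$, the non-zero roots of $r_j$ are
$$\frac{a_l}2\Big(1+\frac{y+o(1)}{\sqrt d}\Big),\qquad1\le l\le n,\quad\hat H_j(y)=0,$$
uniformly in $l$.
\end{lemma}

\begin{proof}
We represent $q^j$ as an expectation, in the spirit of \cite{Mar}. Let $D:=jd$, and let $X$ be a real random variable with density proportional to $(1+t^2)^{-D/2-1}$. For $2k\le D$ the beta integral gives
$$\E X^{2k}=\prod_{i=1}^k\frac{2i-1}{D+1-2i}=\binom{D/2}k\Big/\binom D{2k}.$$
Thus $\E(z-iX)^D=(z^2-1)^{D/2}$, and $Y:=(1+iX)/2$ satisfies $\E(z-Y)^D=q(z)^j$. By \eqref{eq:def},
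$$r_j(z)=z^{D-jn}\,\E\prod_{k=1}^n(z-a_kY)^j.$$
Put $z=\frac{a_l}2(1+y/\sqrt d)$ and $\xi:=\sqrt d\,X$. Up to a non-zero constant factor, the expectation equals
\begin{equation}\label{eq:split}
\E\big[(y-i\xi)^j\,\Pi\big],\qquad\Pi:=\prod_{k\ne l}\Big(1+\frac{a_ly-ia_k\xi}{\sqrt d\,(a_l-a_k)}\Big)^j.
\end{equation}

Let $y$ range over a compact subset of $\C$. The constants below may depend on this set and on $j$. We have $\sum_{k\ne l}|a_l-a_k|^{-1}\le Cn\log n=o(\sqrt d)$. So $|\Pi-1|\le e^{\varepsilon_d(|y|+|\xi|)}-1$, where $\varepsilon_d\to0$ does not depend on $l$.

On $|\xi|\le\sqrt d$, the density of $\xi$ is at most $Ce^{-\xi^2/4}$, and it converges pointwise to that of $g/\sqrt j$. On $|X|>1$, the integrand in \eqref{eq:split} is at most $(Cd|X|)^{jn}$ in modulus, while the density of $X$ is at most $C\sqrt d\,(2|X|)^{-D/2-1}$. This region contributes at most $C\sqrt d\,(Cd)^{jn}2^{-D/2}$, which tends to $0$.

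By dominated convergence, \eqref{eq:split} tends to $\hat H_j(y)$, locally uniformly in $y$ and uniformly in $l$. Hurwitz's theorem gives $j$ roots of the stated form for each $l$. The points $a_l/2$ are $1/(4n)\gg d^{-1/2}$ apart, so these $jn$ roots are distinct. They therefore exhaust the non-zero roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Suppose that \eqref{eq:main} holds with exponent $\alpha$ and with coefficients depending only on the two root distributions. Define $c_0,\dots,c_m$ by
$$\sum_{i=0}^mc_it^i=\prod_{k=0}^{m-1}(t-2^{-k}).$$
Then $c_m=1$, and $\sum_ic_i(2^id)^{-k}=0$ for $0\le k<m$. The pairs $(p^j,q^j)$ all have the same root distributions. So applying \eqref{eq:main} with $j=1,2,4,\dots,2^m$ gives
\begin{equation}\label{eq:rich}
\sum_{i=0}^mc_i\int f\,d\mu_{r_{2^i}}=O\big(d^{-m}\|f\|_{C^\alpha}\big).
\end{equation}

The polynomials $\hat H_{2^i}$ with $i<m$ have only $2^m-1$ zeros in total. Hence some zero $y_0$ of $\hat H_{2^m}$ is not among them. Choose $\psi\in C_c^\infty(\R)$ equal to $1$ near $y_0$ and to $0$ near all other zeros of $\hat H_1,\hat H_2,\hat H_4,\dots,\hat H_{2^m}$. Put
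$$f(x):=\sum_{l=1}^n\psi\Big(\sqrt d\,\Big(\frac{2x}{a_l}-1\Big)\Big).$$
For large $d$ the summands have disjoint supports. So $\|f^{(k)}\|_\infty=O(d^{k/2})$ for each $k$, and by interpolation $\|f\|_{C^\alpha}=O(d^{\alpha/2})$.

By Lemma \ref{lem:split}, the left side of \eqref{eq:rich} equals $n/(2^md)$ for large $d$. Therefore $d^{-1/2}/\log^2d=O(d^{\alpha/2-m})$, which forces $\alpha\ge2m-1$.
\end{proof}

\end{document}
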